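\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\LA}{\mathsf{LimAvg}}
\newcommand{\LS}{\mathsf{LimSupAvg}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\Fam}{\mathsf{Init}}
\newcommand{\Allow}{\mathsf{Allow}}
\newcommand{\Bel}{\mathsf{Bel}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Limit-average Stochastic Games with Signals\\ under Almost-sure Semantics}
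\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite two-player zero-sum stochastic games with signals, which extend
partially observable Markov decision processes (POMDPs) by an adversary with
private observations of its own.
Both players may randomize, rewards lie in $[0,1]$, and the payoff of a play is
the limit inferior of its average rewards.
Under the expectation semantics these games need not have a value.
We study the \emph{almost-sure value}, the largest payoff that the controller
can ensure with probability~1.
For arbitrary rewards we prove that
(i)~every game is determined: the controller attains the almost-sure value, and
a single strategy of the adversary keeps every controller from exceeding it
with probability~1; and
(ii)~finite memory suffices to exceed any smaller threshold almost surely.
If the controller observes its rewards, then, with no other assumption on the
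signals or the transitions, we prove that
(iii)~the almost-sure value can be computed to any precision, together with
near-optimal finite-memory strategies for both players; and
(iv)~deciding whether payoff~1 can be ensured almost surely is
3EXPTIME-complete, and finite memory suffices to ensure it.
Without observable rewards, (iii) and (iv) fail already for POMDPs.
\end{abstract}

\section{Introduction}

\noindent{\bf Stochastic games with signals.}
In a \emph{partially observable Markov decision process (POMDP)} a controller
steers a random system whose state it cannot see.
If the environment also makes choices, the model becomes a \emph{stochastic game
with signals}, also called a partial-observation stochastic game or a general
repeated game~\cite{BGG,GRSVZ}.
In each round the controller (player~1) and the adversary (player~2) choose
actions, the state moves at random, and each player receives a private signal.
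A player need not see the state, the opponent's actions, or the opponent's
signals.
The model contains POMDPs, concurrent stochastic games, and repeated games with
incomplete information, and it is closely tied to robust POMDPs~\cite{LRZK}.

\para{Limit-average payoff.}
Each transition carries a reward in $[0,1]$, and the \emph{limit-average
payoff} of a play is the limit inferior of its average rewards.
The rewards are \emph{observable} if the controller learns the reward of each
round from its own action and signal.
This is the usual situation in reinforcement learning, and it says little about
how much of the state the controller knows.

\para{Expectation vs almost-sure semantics.}
The classical goal is to maximize the expected payoff.
With full observation the resulting game has a value~\cite{MN}.
With signals, the finite-horizon values need not converge~\cite{Zil}, the
infinite game need not have a value~\cite{GRSVZ}, and no algorithm approximates
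the value even of a POMDP~\cite{MHC}.
Chatterjee and Chmel\'ik~\cite{CC} studied POMDPs under a different semantics,
in which a constraint on the payoff must hold with probability~1.
Their \emph{quantitative constraint} asks for a payoff above a threshold
$\lambda$, and their \emph{qualitative constraint} asks for payoff~1.
We show that this almost-sure semantics gives a well-behaved notion of value for
all finite stochastic games with signals.

\para{Previous results.}
For POMDPs, it is proved in~\cite{CC} that the qualitative constraint is
EXPTIME-complete for finite-memory strategies and undecidable for general
strategies, and that the quantitative constraint is undecidable for both.
Under the expectation semantics, finite-memory strategies are near-optimal in
POMDPs~\cite{CSZ}.
Existence and approximation of the expected value are known under structural
assumptions, such as an informed player who controls the
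transitions~\cite{Ren} (existence), ergodicity or a Doeblin condition in games
with common information~\cite{CLSZ1,CLSZ2}, or revelation of the state in
POMDPs~\cite{ACL}.

For almost-sure winning in games, the closest work is that of Bertrand, Genest
and Gimbert~\cite{BGG}; see also~\cite{GS}.
They show that reachability and B\"uchi games with signals are
\emph{qualitatively determined}: either player~1 wins almost surely, or player~2
has one strategy that wins with positive probability against all strategies.
They also show that deciding which case holds is 2EXPTIME-complete, and that
determinacy fails for coB\"uchi objectives.
Finite-memory winning for parity objectives against a perfectly informed
adversary is solved in~\cite{CDNV}.
For limit-average payoff, Chatterjee and Ibsen-Jensen~\cite{CI} prove
qualitative determinacy for the qualitative constraint in concurrent games with
full observation.
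We know of no published determinacy theorem or approximation algorithm for
almost-sure limit-average objectives in general games with private signals.

\para{Our contributions.}
Let $\val(G)$ be the supremum of the payoffs that player~1 can ensure with
probability~1 against all strategies of player~2.
All games are finite, and strategies may use private randomization.
\begin{enumerate}
\item \emph{(Determinacy, arbitrary rewards).}
Player~1 can ensure a payoff of at least $\val(G)$ almost surely.
Player~2 has a single strategy under which, against every strategy of player~1,
the payoff is at most $\val(G)$ with positive probability.
Thus, if the controller can meet a threshold almost surely against each
adversary when told that adversary's strategy, then one controller meets it
against all adversaries.
Finite memory suffices for the quantitative constraint
(Theorem~\ref{thm:det}).
Determinacy fails if probability~1 is replaced by any probability in $(0,1)$
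(Example~\ref{ex:stop}).

\item \emph{(Computing the value, observable rewards).}
If player~1 observes its rewards, then $\val(G)$ can be computed to any
precision, along with near-optimal finite-memory strategies for both players.
The value stays the same if the limit inferior is replaced by the limit superior
(Theorem~\ref{thm:approx}).
We assume no ergodicity, no revelation of the state, and nothing about the
signals of player~2.
We prove that the algorithm terminates, but give no bound on its running time.
Observability cannot be dropped, and exact comparison with a threshold remains
undecidable (Remark~\ref{rem:limits}).

\item \emph{(Qualitative constraint, observable rewards).}
Under the same assumption, almost-sure winning for payoff~1 is
3EXPTIME-complete, and finite memory suffices (Theorem~\ref{thm:qual}).
The lower bound holds for an adversary that receives no information.
\end{enumerate}
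Table~\ref{tab:results} summarizes the results.

\smallskip\noindent{\em Technical contributions.}
We bound $\val(G)$ from below by finite-horizon games in which the adversary
secretly selects the starting state from the controller's belief.
The first main step produces one adversary that is good for all horizons at once
(Lemma~\ref{lem:allhorizons}).
It adapts the argument by record times that is used for nonexpansive
maps~\cite{KN,Kar,GG}, and its conclusion resembles the easy initial states
of~\cite{TV}.
The second main step is a duality for observable rewards
(Lemma~\ref{lem:duality}).
It equates the limit of the lower bounds with the limit of upper bounds in which
the \emph{controller} selects the starting state.
To prove it we apply the first step once for each player, and then use merging
of opinions~\cite{BD} to show that being told the hidden history does not help
the controller against an optimal adversary.
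We take three devices from~\cite{BGG}: the product of a game with the beliefs of
one player, the strategy that plays at random and then guesses, and periodic
restarts from the current belief.
Restarts are also used in~\cite{CSZ}.
The lower bound uses nested counters in the tradition of~\cite{PR,BGG}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Arbitrary rewards & Observable rewards\\
\midrule
Determinacy & \textbf{Yes} & \textbf{Yes}\\
Quan. constraint, finite memory suffices & \textbf{Yes} & \textbf{Yes}\\
Quan. constraint, exact decision & Undec. & Undec.\\
Approximation of $\val(G)$ & Not computable & \textbf{Computable}\\
Qual. constraint, general strategies & Undec. & \textbf{3EXPTIME-c}\\
\bottomrule
\end{tabular}
\caption{Games with signals under almost-sure semantics.
Bold entries are proved here; the others follow from~\cite{CC,MHC}
(see Remark~\ref{rem:limits}).}
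\label{tab:results}
\end{table}

\section{Definitions}

We write $\distr(X)$ for the set of probability distributions on a finite
set~$X$.

\begin{definition}[Game]
A \emph{stochastic game with signals}, or \emph{game}, is a tuple
$G=(S,A,B,C,D,\delta,r,s_0)$ where:
\begin{itemize}
\item $S$ is a finite set of states, and $s_0\in S$ is initial;
\item $A$ and $B$ are the finite sets of actions of players~1 and~2;
\item $C$ and $D$ are the finite sets of signals of players~1 and~2;
\item $\delta:S\times A\times B\to\distr(S\times C\times D)$ is the transition
function; and
\item $r$ assigns a reward in $[0,1]$ to every \emph{transition}, that is, to
every tuple $(s,a,b,s',c,d)$ with $\delta(s,a,b)(s',c,d)>0$.
\end{itemize}
The game has \emph{observable rewards} if the reward depends only on $(a,c)$.
\end{definition}

In state $s$ the players simultaneously choose $a$ and $b$, and $(s',c,d)$ is
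drawn from $\delta(s,a,b)$.
The state becomes $s'$, player~1 is shown $c$, and player~2 is shown $d$.
A POMDP is a game with $|B|=1$.
In algorithmic statements, probabilities and rewards are rational numbers given
in binary.

\para{Plays and views.}
A \emph{play} from $s$ is an infinite sequence of consecutive transitions that
starts in $s$, and a \emph{history} is a finite such sequence.
The empty history from $s$ ends in $s$.
The \emph{view} of player~1 of a history is its sequence of pairs $(a,c)$, and
the view of player~2 is its sequence of pairs $(b,d)$.

\para{Strategies.}
A \emph{strategy} of player~1 is a function
$\sigma:(A\times C)^*\to\distr(A)$.
Its continuation after a view $h$ is the strategy $\sigma[h]$ with
$\sigma[h](h')=\sigma(hh')$.
A view is \emph{consistent} with $\sigma$ if $\sigma$ gives each of its actions
positive probability after the preceding part of the view.
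A \emph{finite-memory} strategy is specified by a finite set $M$, an initial
distribution on $M$, an action selection function $M\to\distr(A)$, and an update
function $M\times A\times C\to\distr(M)$.
As in~\cite{CC}, updates may be random.
The memory is hidden from the opponent.
Strategies $\tau$ of player~2 are defined in the same way.

\para{Probability measure.}
A state $s$ and strategies $\sigma,\tau$ induce a measure
$\prb_s^{\sigma,\tau}$ on plays, with expectation $\Exp_s^{\sigma,\tau}$.
We use two standard facts.
\begin{itemize}
\item \emph{Property~1.}
A history from $s$ to $s'$ with views $h$ and $g$ has positive probability iff
$h$ is consistent with $\sigma$ and $g$ is consistent with $\tau$.
Conditionally on it, the rest of the play has law
$\prb_{s'}^{\sigma[h],\tau[g]}$.
\item \emph{Property~2 (Kuhn's theorem~\cite{Kuhn,Aum}).}
Any rule that selects actions from a player's view and private randomness is
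equivalent to a strategy, and also to a distribution over deterministic
strategies.
Equivalent rules induce the same measure from every state against every
opponent.
In particular, finite-memory strategies are strategies.
\end{itemize}

\para{Objectives.}
Let $R_n$ be the total reward of the first $n$ rounds, and let
\[
\LA=\liminf_{n\to\infty}\frac{R_n}{n},\qquad
\LS=\limsup_{n\to\infty}\frac{R_n}{n}.
\]
We write $\LA_{>\lambda}$ for the set of plays with $\LA>\lambda$, and likewise
for the other comparisons and for $\LS$.
The \emph{quantitative constraint} is $\LA_{>\lambda}$ and the
\emph{qualitative constraint} is $\LA_{=1}$.
All these objectives are \emph{prefix-independent}: adding or removing finitely
many initial rounds does not affect membership.

\para{Almost-sure and positive winning.}
A strategy of either player is \emph{almost-sure winning} for an objective
$\varphi$ if $\prb_{s_0}^{\sigma,\tau}(\varphi)=1$ for all strategies of the
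opponent.
It is \emph{positive winning} if this probability is positive for all strategies
of the opponent.
The objective $\varphi$ is \emph{determined} if player~1 has an almost-sure
winning strategy for $\varphi$ or player~2 has a positive winning strategy for
its complement.
The \emph{almost-sure value} is
\[
\val(G)=\sup\{\lambda\mid\text{player~1 has an almost-sure winning strategy for }
\LA_{\ge\lambda}\}.
\]

\para{Beliefs and closed families.}
For $Y\subseteq S$ and a view $h$ of player~1, the \emph{belief} $Y\cdot h$ is
the set of last states of the histories that start in $Y$ and have view $h$.
It does not depend on any strategy, it may be empty, and
$(Y\cdot h)\cdot h'=Y\cdot(hh')$.

\begin{definition}[Closed family]
Let $\W$ be a non-empty family of non-empty subsets of $S$.
For $Y\in\W$ let
\[
\Allow_\W(Y)=\{a\in A\mid Y\cdot(a,c)\in\W\cup\{\emptyset\}
\text{ for all }c\in C\}.
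\]
The family is \emph{closed} if $\Allow_\W(Y)\neq\emptyset$ for all $Y\in\W$.
A strategy $\sigma$ is \emph{$\W$-safe from} $Y\in\W$ if
$Y\cdot h\in\W\cup\{\emptyset\}$ for all views $h$ consistent with $\sigma$.
\end{definition}

So a safe strategy is one that uses only allowed actions, as long as the view is
consistent with it and the belief is non-empty.
Let $\Fam$ be the set of closed families that contain $\{s_0\}$.
It is finite, and it contains the family of all non-empty subsets of $S$.
For a state $s$ and a strategy $\sigma$ let
\[
\Bel(s,\sigma)=\{\{s\}\cdot h\mid h\text{ is consistent with }\sigma\}
\setminus\{\emptyset\}.
\]

\begin{lemma}\label{lem:bel}
The family $\W=\Bel(s,\sigma)$ is closed and contains $\{s\}$.
If $h$ is consistent with $\sigma$ and $Y=\{s\}\cdot h$ is non-empty, then
$\sigma[h]$ is $\W$-safe from $Y$.
\end{lemma}
\begin{proof}
If $h'$ is consistent with $\sigma[h]$, then $hh'$ is consistent with $\sigma$,
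so $Y\cdot h'\in\W\cup\{\emptyset\}$.
Taking $h'$ of length one shows that every action in the support of $\sigma(h)$
is allowed at $Y$.
The empty view gives $\{s\}\in\W$.
\end{proof}

Beliefs, closed families, safety and $\Bel$ are defined symmetrically for
player~2, and Lemma~\ref{lem:bel} holds for them too.
We reserve the letters $h,Y,\W$ for player~1 and $g,Z,\V$ for player~2.

\section{Arbitrary Rewards with Quantitative Constraint}\label{sec:det}

This section makes no assumption on the rewards.
After an example, we construct strategies for each player and show that their
guarantees meet.

\subsection{Probabilities below~1 are not determined}

\begin{example}\label{ex:stop}
This is the familiar game of naming the larger integer; see~\cite{GRSVZ} for
related examples.
The players receive no information, and each may wait or stop.
Let $T_i\in\mathbb{N}\cup\{\infty\}$ be the first round in which player~$i$
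stops.
The state records who has stopped and in which order.
The reward is~1 if player~1 has stopped and player~2 has either not stopped or
stopped strictly earlier, and it is~0 otherwise.

Fix any strategy of player~1.
If player~2 stops in round $m$, the payoff is~1 only when $m<T_1<\infty$, and
the probability of this tends to~0 as $m$ grows.
Now fix any strategy of player~2.
If player~1 stops in round $n$, the payoff is~0 only when $n\le T_2<\infty$, and
this probability also tends to~0.
So for every $p\in(0,1)$, player~1 cannot ensure $\LA_{>1/2}$ with probability
at least $p$, and player~2 cannot keep that probability below $p$.
\qed
\end{example}

\subsection{Strategies for player~1}

\noindent{\bf Finite-horizon games.}
For a closed family $\W$, a belief $Y\in\W$ and $n\ge0$, let
\[
\ell_n(\W,Y)=\sup_{\sigma\ \W\text{-safe from }Y}\ \min_{s\in Y}\ \inf_\tau\
\Exp_s^{\sigma,\tau}[R_n],
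\qquad
\ell_n(\W)=\min_{Y\in\W}\ell_n(\W,Y).
\]
Here player~2 selects the starting state and knows it, while player~1 knows
only $Y$.
An \emph{opening} at $Y$ is a pair $\pi=(q,(\tau_s)_{s\in Y})$, where
$q\in\distr(Y)$ and each $\tau_s$ is a strategy of player~2.
We write $\prb^{\sigma,\pi}=\sum_{s\in Y}q(s)\,\prb_s^{\sigma,\tau_s}$, with
expectation $\Exp^{\sigma,\pi}$.

\begin{lemma}\label{lem:finite}
Let $\W$ be closed, $Y\in\W$, and $n,m\ge0$.
\begin{enumerate}
\item The supremum defining $\ell_n(\W,Y)$ is attained, and some opening $\pi$
at $Y$ satisfies $\Exp^{\sigma,\pi}[R_n]\le\ell_n(\W,Y)$ for all $\sigma$ that
are $\W$-safe from $Y$.
For rational input, $\ell_n(\W,Y)$ and an optimal strategy can be computed.
\item If $\sigma$ is $\W$-safe from $Y$, then some $\sigma'$ that is $\W$-safe
from $Y$ satisfies
$\Exp_s^{\sigma',\tau}[R_{n+m}]\ge\Exp_s^{\sigma,\tau}[R_n]+\ell_m(\W)$
for all $s\in Y$ and all $\tau$.
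\item The limit $\ell(\W)=\lim_{n}\ell_n(\W)/n$ exists and equals
$\sup_{n\ge1}\ell_n(\W)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Consider the finite matrix game whose rows are the deterministic safe
strategies for $n$ rounds, and whose columns are the pairs of a state $s\in Y$
and a deterministic strategy of player~2 for $n$ rounds.
The entries are the expectations of $R_n$.
As $\W$ is closed, rows exist and extend to safe strategies for the infinite
game.
By Property~2, mixed rows correspond to safe strategies and mixed columns to
openings.
The claims follow from the minimax theorem and linear programming.

\item Let $\sigma'$ follow $\sigma$ for $n$ rounds.
If the belief is then $Y'\in\W$, let it switch to a strategy that attains
$\ell_m(\W,Y')$.
This strategy is safe.
The state after $n$ rounds lies in $Y'$, so by Property~1 the next $m$ rounds
have conditional expected reward at least $\ell_m(\W)$.

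\item The first two items give $\ell_{n+m}(\W)\ge\ell_n(\W)+\ell_m(\W)$, and
Fekete's lemma applies.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $\W$ be closed and $Y\in\W$.
\begin{enumerate}
\item For every $n\ge1$ there is a finite-memory strategy $\sigma$ with
$\prb_s^{\sigma,\tau}(\LA\ge\ell_n(\W)/n)=1$ for all $s\in Y$ and all $\tau$.
\item There is a strategy $\sigma$ with
$\prb_s^{\sigma,\tau}(\LA\ge\ell(\W))=1$ for all $s\in Y$ and all $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide time into blocks of lengths $n_1,n_2,\ldots$, where $n_k=n$ for the first
item and $n_k=k$ for the second.
If the belief at the start of block $k$ is $Y'$, player~1 follows during the
block a strategy that attains $\ell_{n_k}(\W,Y')$.
All beliefs that occur are in $\W$.
When $n_k=n$, it is enough to remember $Y'$ and the view within the current
block, so the memory is finite.

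Fix $s\in Y$ and $\tau$.
Let $U_k$ be the total reward of block $k$, let $e_k$ be its conditional
expectation given the history before the block, and let $t_k=n_1+\cdots+n_k$.
By Property~1, $e_k\ge\ell_{n_k}(\W)$.
The martingale differences $U_k-e_k$ are bounded by $n_k$ in absolute value, and
$\sum_k(n_k/t_k)^2<\infty$ in both cases.
Hence $\sum_k(U_k-e_k)/t_k$ converges almost surely, and Kronecker's lemma gives
$t_k^{-1}\sum_{j\le k}(U_j-e_j)\to0$ almost surely.
Since $n_{k+1}/t_k\to0$, an incomplete block does not affect the limit inferior.
Therefore, almost surely,
\[
\LA\ \ge\ \liminf_{k\to\infty}\frac1{t_k}\sum_{j\le k}\ell_{n_j}(\W).
\]
The right side is $\ell_n(\W)/n$ in the first case and $\ell(\W)$ in the second.
\end{proof}

\subsection{Strategies for player~2}

Player~2 cannot argue by blocks in the same way.
It would have to guess the state at the start of every block, and all guesses
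might be right only with probability~0.
The next lemma shows that one guess is enough.

\begin{lemma}\label{lem:allhorizons}
For every closed family $\W$ there are a belief $Y\in\W$ and an opening $\pi$ at
$Y$ such that
\[
\Exp^{\sigma,\pi}[R_n]\le n\cdot\ell(\W)
\]
for all $n\ge0$ and all strategies $\sigma$ that are $\W$-safe from $Y$.
\end{lemma}
\begin{proof}
Write $\ell_n=\ell_n(\W)$ and $\ell=\ell(\W)$, and fix $k\ge1$.
Since $\ell_n\le n\ell$, the sequence $\ell_n-n(\ell+1/k)$ tends to $-\infty$.
So there is an index $N\ge k$ at which it is no larger than at any earlier
index.
This means that
\begin{equation}\label{eq:record}
\ell_N-\ell_{N-n}\le n(\ell+1/k)\qquad\text{for all }0\le n\le N.
\end{equation}
Choose $Y_k\in\W$ with $\ell_N(\W,Y_k)=\ell_N$, and let $\pi_k$ be the opening
of Lemma~\ref{lem:finite}(1) for $Y_k$ and horizon $N$.
Let $\sigma$ be safe from $Y_k$ and let $n\le N$.
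Lemma~\ref{lem:finite}(2) gives a safe strategy $\sigma'$ with
\[
\Exp^{\sigma,\pi_k}[R_n]+\ell_{N-n}\ \le\ \Exp^{\sigma',\pi_k}[R_N]\ \le\ \ell_N.
\]
Together with~\eqref{eq:record} this shows that
\begin{equation}\label{eq:approx}
\Exp^{\sigma,\pi_k}[R_n]\le n(\ell+1/k)
\qquad\text{for all }n\le k\text{ and all }\sigma\text{ safe from }Y_k.
\end{equation}

Pass to a subsequence on which $Y_k$ is a constant $Y$.
The openings at $Y$ form a countable product of finite-dimensional simplices, so
along a further subsequence $\pi_k$ converges in every coordinate to an opening
$\pi$.
For fixed $\sigma$ and $n$, the expectation of $R_n$ is a polynomial in finitely
many coordinates of the opening.
Letting $k\to\infty$ in~\eqref{eq:approx} proves the lemma.
\end{proof}

\noindent{\bf Guessing strategy.}
Let $T$ be a finite non-empty set of strategies of player~2.
The strategy $\Guess(T)$ tosses a fair coin before each round, until the first
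tail.
On heads it plays a uniformly random action.
On the first tail it picks a member of $T$ uniformly and follows it forever,
starting from the empty view.
If all members of $T$ have finite memory, then so does $\Guess(T)$.

\begin{lemma}\label{lem:guess}
Let $\varphi$ be prefix-independent, let $h$ be consistent with $\sigma$, and
let $s\in\{s_0\}\cdot h$.
If $\prb_s^{\sigma[h],\tau}(\varphi)>0$ for some $\tau\in T$, then
$\prb_{s_0}^{\sigma,\Guess(T)}(\varphi)>0$.
\end{lemma}
\begin{proof}
There is a history $\eta$ from $s_0$ to $s$ whose view for player~1 is $h$.
With positive probability, player~2 plays at random for exactly $|\eta|$ rounds,
these rounds produce $\eta$, and player~2 then picks $\tau$.
Conditionally on this event, the rest of the play has law
$\prb_s^{\sigma[h],\tau}$.
\end{proof}

\begin{theorem}[Determinacy]\label{thm:det}
Every game $G$ satisfies
\[
\val(G)=\max_{\W\in\Fam}\ell(\W),
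\]
and has the following properties.
\begin{enumerate}
\item Player~1 has an almost-sure winning strategy for $\LA_{\ge\val(G)}$, and
player~2 has a positive winning strategy for $\LA_{\le\val(G)}$.
\item For every $\lambda$, the objectives $\LA_{\ge\lambda}$ and
$\LA_{>\lambda}$ are determined.
Player~1 wins the first almost surely iff $\val(G)\ge\lambda$, and the second
iff $\val(G)>\lambda$.
\item If player~1 has an almost-sure winning strategy for $\LA_{>\lambda}$, then
it has one with finite memory.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v=\max_{\W\in\Fam}\ell(\W)$.
By Lemma~\ref{lem:blocks}(2) with $Y=\{s_0\}$, player~1 wins $\LA_{\ge v}$
almost surely.

For each $\W\in\Fam$ let $Y_\W$ and $\pi_\W$ be given by
Lemma~\ref{lem:allhorizons}, and let $T$ be the finite set of all strategies
that occur in these openings.
We claim that $\Guess(T)$ is positive winning for $\LA_{\le v}$.
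Let $\sigma$ be any strategy of player~1 and let $\W=\Bel(s_0,\sigma)$.
Choose a view $h$ consistent with $\sigma$ such that $\{s_0\}\cdot h=Y_\W$.
By Lemma~\ref{lem:bel}, $\W\in\Fam$ and $\sigma[h]$ is $\W$-safe from $Y_\W$.
Fatou's lemma gives
\[
\Exp^{\sigma[h],\pi_\W}[\LA]\ \le\
\liminf_{n\to\infty}\Exp^{\sigma[h],\pi_\W}[R_n/n]\ \le\ \ell(\W)\ \le\ v.
\]
Hence $\prb_s^{\sigma[h],\tau}(\LA\le v)>0$ for some $s\in Y_\W$ and some
$\tau\in T$, and the claim follows from Lemma~\ref{lem:guess}.

The two strategies show that $\val(G)=v$ and prove the first two items.
If $v>\lambda$, then $\ell_n(\W)/n>\lambda$ for some $\W\in\Fam$ and some $n$,
so the third item follows from Lemma~\ref{lem:blocks}(1).
\end{proof}

\section{Observable Rewards with Quantitative Constraint}\label{sec:approx}

Theorem~\ref{thm:det} provides computable lower bounds that converge to
$\val(G)$.
In this section $G$ has observable rewards, and we construct matching upper
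bounds.
We write $r(a,c)$ for the reward.

\subsection{The restricted game}

Fix a closed family $\W$.
For each $Y\in\W$ fix a map $\rho_Y:A\to\Allow_\W(Y)$ that leaves the allowed
actions unchanged.
The \emph{restricted game} $G_\W$ has the actions and signals of $G$, and is
defined as follows.
\begin{itemize}
\item The states are the pairs $(s,Y)$ with $s\in Y\in\W$.
\item In state $(s,Y)$ under actions $(a,b)$, let $a'=\rho_Y(a)$ and draw
$(s',c,d)$ from $\delta(s,a',b)$.
The next state is $(s',Y\cdot(a',c))$, the signals are $c$ and $d$, and the
reward is $r(a',c)$.
\end{itemize}
The next state is well defined, because $Y\cdot(a',c)$ contains $s'$ and $a'$ is
allowed.
We specify the starting state of $G_\W$ whenever we use it.
Let $\wh Y=Y\times\{Y\}$ and $\wh\W=\{\wh Y\mid Y\in\W\}$.

\begin{lemma}\label{lem:restricted}
Let $Y\in\W$.
\begin{enumerate}
\item If $\sigma$ is $\W$-safe from $Y$, then for all $s\in Y$ and all $\tau$
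the rewards have the same law from $s$ in $G$ as from $(s,Y)$ in $G_\W$.
Conversely, every strategy of player~1 in $G_\W$ is matched in this sense by a
strategy in $G$ that is $\W$-safe from $Y$, with finite memory if the given
strategy has finite memory.
\item The family $\wh\W$ is closed in $G_\W$, every strategy is $\wh\W$-safe
from $\wh Y$, and $\ell_n(\wh\W)=\ell_n(\W)$ for all~$n$.
\item On the plays of $G_\W$ that start in $\wh Y$, the total reward $R_n$ is a
function of the view of player~1.
\end{enumerate}
\end{lemma}
\begin{proof}
The actions of a safe strategy are never changed by the maps $\rho_{Y'}$.
Conversely, player~1 can simulate in $G$ a strategy of $G_\W$ by tracking its
belief $Y'$ and applying $\rho_{Y'}$ to each proposed action.
This proves the first item.
In $G_\W$ the belief $\wh Y\cdot(a,c)$ is empty or equals $\wh{Y'}$, where
$Y'=Y\cdot(\rho_Y(a),c)\in\W$.
So all actions are allowed, and the equality of the values follows from the
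first item.
Finally, $Y$ and the view determine the second components of all states, hence
the actions $a'$, and hence the rewards.
\end{proof}

\noindent{\bf Finite-horizon games for player~2.}
Let $\V$ be a closed family of player~2 in $G_\W$.
Its members are sets of states of $G_\W$.
For $Z\in\V$ define, in $G_\W$,
\[
u_n(\V,Z)=\inf_{\tau\ \V\text{-safe from }Z}\ \max_{z\in Z}\ \sup_\sigma\
\Exp_z^{\sigma,\tau}[R_n],
\qquad
u_n(\V)=\max_{Z\in\V}u_n(\V,Z).
\]

\begin{lemma}\label{lem:dual}
The numbers $u_n(\V,Z)$ are attained, and for rational input they and optimal
strategies can be computed.
The limit $u(\V)=\lim_n u_n(\V)/n$ exists and equals $\inf_{n\ge1}u_n(\V)/n$.
Moreover:
\begin{enumerate}
\item For every $Z\in\V$ and $n\ge1$, player~2 has a finite-memory strategy that
ensures $\LS\le u_n(\V)/n$, and a strategy that ensures $\LS\le u(\V)$, almost
surely from all states of $Z$ against all strategies.
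\item There are $Z\in\V$, $p\in\distr(Z)$ and strategies $(\sigma_z)_{z\in Z}$
such that
$\sum_{z\in Z}p(z)\,\Exp_z^{\sigma_z,\tau}[R_n]\ge n\cdot u(\V)$
for all $n$ and all $\tau$ that are $\V$-safe from $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:finite}, \ref{lem:blocks} and~\ref{lem:allhorizons} hold for all
games.
Apply them to $G_\W$ with the players exchanged and each reward $r$ replaced by
$1-r$.
\end{proof}

\subsection{Duality}

In the games defining $\ell_n$ the starting state is known to player~2, and in
those defining $u_n$ it is known to player~1.
We show that this difference vanishes in the limit, for a suitable $\V$.
The next lemma is the only step of the argument that needs observable rewards.
It says that if an opening holds player~1 to $\ell(\W)$ on average, then it does
so on every event, including events that player~1 cannot see.

\begin{lemma}\label{lem:condition}
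Let $Y\in\W$, and let $\pi$ be an opening at $\wh Y$ in $G_\W$ such that
$\Exp^{\sigma,\pi}[R_n]\le n\cdot\ell(\W)$ for all $\sigma$ and all $n$.
Then for every strategy $\sigma$ and every event $\ev$ with
$\prb^{\sigma,\pi}(\ev)>0$,
\[
\limsup_{n\to\infty}\Exp^{\sigma,\pi}[R_n/n\mid\ev]\le\ell(\W).
\]
\end{lemma}
\begin{proof}
Let $\Delta_n=R_n/n-\ell(\W)$, so that $|\Delta_n|\le1$.
We must show that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}\Exp^{\sigma,\pi}[\one_\ev\,\Delta_n]\le0.
\end{equation}

\smallskip\noindent{\em Events that player~1 sees.}
Suppose first that $\ev$ is the event that the view of player~1 after $m$ rounds
is a given $h$.
Let $\sigma'$ follow $\sigma$ for $m$ rounds.
If the view is $h$, it continues to follow $\sigma$.
Otherwise it switches to the strategy of Lemma~\ref{lem:blocks}(2) for the game
$G_\W$, the family $\wh\W$ and the current belief.
For $n\ge m$,
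\[
0\ \ge\ \Exp^{\sigma',\pi}[\Delta_n]\ =\
\Exp^{\sigma,\pi}[\one_\ev\,\Delta_n]+
\Exp^{\sigma',\pi}[(1-\one_\ev)\,\Delta_n].
\]
By Lemma~\ref{lem:restricted}(2) we have $\ell(\wh\W)=\ell(\W)$.
So under $\sigma'$ we have $\liminf_n\Delta_n\ge0$ almost surely outside $\ev$.
By Fatou's lemma the last term has a non-negative limit inferior, which
gives~\eqref{eq:goal}.

\smallskip\noindent{\em Arbitrary events.}
Let $\F_m$ be the $\sigma$-field generated by the view of player~1 after $m$
rounds, and let $\F_\infty$ be generated by all the $\F_m$.
Put $\phi_m=\prb^{\sigma,\pi}(\ev\mid\F_m)$ for $m\le\infty$.
For finite $m$, the variable $\phi_m$ is a finite non-negative combination of
indicators of events of the first kind.
Hence $\limsup_n\Exp^{\sigma,\pi}[\phi_m\Delta_n]\le0$.
By Lemma~\ref{lem:restricted}(3), $\Delta_n$ is $\F_\infty$-measurable, and
therefore
\[
\Exp^{\sigma,\pi}[\one_\ev\,\Delta_n]
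=\Exp^{\sigma,\pi}[\phi_\infty\Delta_n]
\le\Exp^{\sigma,\pi}[\phi_m\Delta_n]
+\Exp^{\sigma,\pi}\big[|\phi_\infty-\phi_m|\big].
\]
By L\'evy's upward theorem the last term tends to~0 as $m\to\infty$.
Letting first $n$ and then $m$ tend to infinity proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}[Duality]\label{lem:duality}
For every closed family $\W$ we have $\ell(\W)=\min_\V u(\V)$, where $\V$ ranges
over the closed families of player~2 in $G_\W$.
\end{lemma}
\begin{proof}
We work in $G_\W$ and prove the two inequalities.

\smallskip\noindent{\em Every $\V$ satisfies $\ell(\W)\le u(\V)$.}
Take $Z\in\V$ and $z=(s,Y)\in Z$, so that also $z\in\wh Y$.
Let $\sigma$ attain $\ell_n(\wh\W,\wh Y)$ and let $\tau$ attain $u_n(\V,Z)$.
Then $\ell_n(\W)\le\Exp_z^{\sigma,\tau}[R_n]\le u_n(\V)$.
Divide by $n$ and let $n\to\infty$.

\smallskip\noindent{\em Some $\V$ satisfies $u(\V)\le\ell(\W)$.}
Apply Lemma~\ref{lem:allhorizons} to $\wh\W$.
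By Lemma~\ref{lem:restricted}(2) it gives an opening $\pi=(q,(\tau_x)_x)$ that
satisfies the hypothesis of Lemma~\ref{lem:condition}.
Fix a state $x$ with $q(x)>0$, and let $\V=\Bel(x,\tau_x)$.
This is a closed family of player~2 by Lemma~\ref{lem:bel}.

Let $Z$, $p$ and $(\sigma_z)_{z\in Z}$ be given by Lemma~\ref{lem:dual}(2) for
$\V$.
There is a view $g$ consistent with $\tau_x$ such that $\{x\}\cdot g=Z$, and
$\tau_x[g]$ is $\V$-safe from $Z$.
So for each $n$ some $z\in Z$ has
$\Exp_z^{\sigma_z,\tau_x[g]}[R_n]\ge n\cdot u(\V)$.
Since $Z$ is finite, one state $z$ serves for infinitely many $n$, and so
\begin{equation}\label{eq:z}
\limsup_{n\to\infty}\Exp_z^{\sigma_z,\tau_x[g]}[R_n/n]\ge u(\V).
\end{equation}

As $z\in\{x\}\cdot g$, there is a history $\eta$ from $x$ to $z$ whose view for
player~2 is $g$.
Let $\sigma$ play uniformly at random for $|\eta|$ rounds and then start
$\sigma_z$ from the empty view.
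Let $\ev$ be the event that the play starts in $x$ and begins with $\eta$.
By Property~1, $\prb^{\sigma,\pi}(\ev)>0$, and conditionally on $\ev$ the rest
of the play has law $\prb_z^{\sigma_z,\tau_x[g]}$.
The first $|\eta|$ rounds do not affect limits of averages.
Hence~\eqref{eq:z} and Lemma~\ref{lem:condition} give
\[
u(\V)\ \le\ \limsup_{n\to\infty}\Exp^{\sigma,\pi}[R_n/n\mid\ev]\ \le\ \ell(\W).
\qedhere
\]
\end{proof}

\subsection{Approximation of the value}

\begin{theorem}[Computing the value]\label{thm:approx}
Let $G$ be a game with observable rewards.
\begin{enumerate}
\item Player~2 has a positive winning strategy for $\LS_{\le\val(G)}$.
In particular, the almost-sure values for $\LA$ and $\LS$ coincide.
\item For every $\epsilon>0$, player~1 has a finite-memory almost-sure winning
strategy for $\LA_{\ge\val(G)-\epsilon}$, and player~2 has a finite-memory
positive winning strategy for $\LS_{\le\val(G)+\epsilon}$.
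\item There is an algorithm that, given such a game and a rational
$\epsilon>0$, computes $\val(G)$ within $\epsilon$, together with strategies as
in the second item.
\end{enumerate}
\end{theorem}
\begin{proof}
For $n\ge1$ let
\[
\underline v_n=\max_{\W\in\Fam}\frac{\ell_n(\W)}{n},
\qquad
\overline v_n=\max_{\W\in\Fam}\ \min_{\V}\frac{u_n(\V)}{n},
\]
where $\V$ ranges over the closed families of player~2 in $G_\W$.
The maxima and minima are over finite sets.
By Theorem~\ref{thm:det} and Lemma~\ref{lem:duality},
\[
\underline v_n\le\val(G)\le\overline v_n
\qquad\text{and}\qquad
\lim_{n\to\infty}\underline v_n=\lim_{n\to\infty}\overline v_n=\val(G).
\]
By Lemma~\ref{lem:blocks}(1), player~1 wins $\LA_{\ge\underline v_n}$ almost
surely with finite memory.

We now construct a finite-memory positive winning strategy for
$\LS_{\le\overline v_n}$.
For each $\W\in\Fam$ choose a family $\V$ that minimizes $u_n(\V)$, a belief
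$Z\in\V$, and a state $(s_\W,Y_\W)\in Z$.
Let $\tau_\W$ be the finite-memory strategy of Lemma~\ref{lem:dual}(1) for $Z$
and $n$.
In $G_\W$ it ensures $\LS\le\overline v_n$ almost surely from $(s_\W,Y_\W)$.
Since the two games have the same actions and signals, $\tau_\W$ is also a
strategy in $G$.
Let $T=\{\tau_\W\mid\W\in\Fam\}$.

Given a strategy $\sigma$ in $G$, let $\W=\Bel(s_0,\sigma)$, and choose $h$
consistent with $\sigma$ such that $\{s_0\}\cdot h=Y_\W$.
Then $\sigma[h]$ is $\W$-safe from $Y_\W$.
By Lemma~\ref{lem:restricted}(1),
$\prb_{s_\W}^{\sigma[h],\tau_\W}(\LS\le\overline v_n)=1$ holds in $G$.
By Lemma~\ref{lem:guess}, $\Guess(T)$ is positive winning for
$\LS_{\le\overline v_n}$.

The second item follows by taking $n$ with
$\overline v_n-\underline v_n\le\epsilon$.
For the third item, the algorithm computes $\underline v_n$ and $\overline v_n$
for $n=1,2,\ldots$ until it finds such an $n$.
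Both strategies are assembled from solutions of finitely many matrix games.
For the first item, repeat the construction of $T$ with a family $\V$ that
minimizes $u(\V)$ and with the second strategy of Lemma~\ref{lem:dual}(1).
Then $\tau_\W$ ensures $\LS\le u(\V)=\ell(\W)\le\val(G)$, and the rest of the
argument is unchanged.
\end{proof}

\begin{remark}\label{rem:limits}
Three POMDPs mark the limits of Theorem~\ref{thm:approx}.
The first two are small variants of the reductions in~\cite{CC}.
In both, $\mathsf P$ is a probabilistic finite automaton and $\mu$ is the
supremum of its acceptance probabilities.
\begin{enumerate}
\item \emph{Exact comparison is undecidable, even with observable rewards.}
The controller feeds letters to $\mathsf P$ at reward $\frac12$.
An extra action $\#$ gives reward~1 in a final state and~0 otherwise, and resets
$\mathsf P$.
The signal is the reward.
If a word $w$ is accepted with probability above $\frac12$, repeating $w\#$
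shows that $\val>\frac12$.
Otherwise every round has expected reward at most $\frac12$, and
$\val\le\frac12$ by Fatou's lemma.
Whether $\mu>\frac12$ is undecidable~\cite{Paz}.

\item \emph{Approximation is impossible without observable rewards.}
Now the controller receives no information.
The action $\#$ leads from the final states to a state $\mathsf{good}$ and from
the other states of $\mathsf P$ to a state $\mathsf{bad}$.
In these two states the letters have no effect and $\#$ resets $\mathsf P$.
The reward is~1 in $\mathsf{good}$ and~0 elsewhere.
Every round has expected reward at most $\mu$, and periodic strategies with long
waits come arbitrarily close to $\mu$ almost surely.
So $\val=\mu$, and no algorithm distinguishes $\mu\ge0.9$ from
$\mu\le0.1$~\cite{MHC}.

\item \emph{The two limits differ without observable rewards}
(compare~\cite{VZ}).
The state is a hidden bit, initially~0, and the reward equals the bit.
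The controller receives no information and may keep the bit or draw it again
uniformly.
Then $\val=\frac12$, but drawing exactly in the rounds $k!$ gives $\LS=1$ almost
surely.
\end{enumerate}
\end{remark}

\section{Observable Rewards with Qualitative Constraint}\label{sec:qual}

We continue to assume observable rewards.
By Theorem~\ref{thm:det} and Lemma~\ref{lem:duality}, player~1 wins $\LA_{=1}$
almost surely iff
\begin{equation}\label{eq:qual}
\text{there is }\W\in\Fam\text{ such that }u(\V)=1
\text{ for every closed family }\V\text{ of player~2 in }G_\W.
\end{equation}
We first decide this condition and derive finite-memory strategies from it.
We then prove a matching lower bound.

\subsection{Algorithm and strategy complexity}

Fix $\W$ and a closed family $\V$ of player~2 in $G_\W$.
For $Z\in\V$ let $\tau_Z$ be the strategy that tracks the belief of player~2
from $Z$ and plays uniformly over the allowed actions.
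Fixing these strategies in $G_\W$ gives a POMDP $K$ for player~1, whose states
are the pairs $(z,Z)$ with $z\in Z\in\V$.

Let $\Q_0$ consist of all sets of states of $K$.
Let $\Q_{i+1}$ consist of the sets $Q$ for which there is an action $a$ such
that all transitions from $Q$ under $a$ have reward~1 and $Q\cdot(a,c)\in\Q_i$
for all $c$.
By induction, $Q\in\Q_i$ iff some strategy ensures $R_i=i$ with probability~1
from all states of $Q$.
The sequence $(\Q_i)_i$ decreases and stabilizes at some $\Q_*$.

\begin{lemma}\label{lem:singleton}
We have $u(\V)=1$ iff $\Q_*$ contains a singleton.
In that case there are $z_\V\in Z_\V\in\V$ and a finite-memory strategy
$\sigma_\V$ that obtains reward~1 in every round, almost surely from $z_\V$,
against all strategies that are $\V$-safe from $Z_\V$.
\end{lemma}
\begin{proof}
Suppose that $\{(z_\V,Z_\V)\}\in\Q_*$.
Let $\sigma_\V$ keep its belief in $K$ as memory, and play an action that gives
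reward~1 and keeps this belief in $\Q_*$.
A strategy that is safe from $Z_\V$ uses only actions that $\tau_{Z_\V}$ uses.
So every history of positive probability against it has positive probability
against $\tau_{Z_\V}$, and thus contains only the reward~1.
It follows that $u_n(\V,Z_\V)=n$ for all $n$, and $u(\V)=1$.

If $\Q_*$ contains no singleton, take $i\ge1$ with $\Q_i=\Q_*$.
For all $z\in Z\in\V$, each of the finitely many deterministic strategies for
$i$ rounds has $\Exp_z^{\sigma,\tau_Z}[R_i]<i$.
Hence $u(\V)\le u_i(\V)/i<1$.
\end{proof}

\begin{lemma}\label{lem:finmem}
If player~1 wins $\LA_{=1}$ almost surely, then it does so with finite memory.
\end{lemma}
\begin{proof}
Let $\W$ satisfy~\eqref{eq:qual}.
By Lemma~\ref{lem:restricted}(1) it is enough to win in $G_\W$ from
$(s_0,\{s_0\})$.
Define a strategy $\sigma^*$ that tracks the second component of the state, so
that it knows the rewards, and that starts at a \emph{decision point}.
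At a decision point it tosses a fair coin.
\begin{itemize}
\item On heads it plays one uniformly random action, and reaches a new decision
point.
\item On tails it picks a closed family $\V$ uniformly and follows $\sigma_\V$
until a reward below~1 occurs, and then reaches a new decision point.
\end{itemize}
This strategy has finite memory, and every reward below~1 is followed by a
decision point.

Suppose that $\sigma^*$ is not almost-sure winning.
Build its memory into the state, using an extra initial round to draw the
initial memory.
This gives a finite game in which player~1 has one action, and we let its signal
be the reward.
By Theorem~\ref{thm:det}(2) this game has value below~1.
By Theorem~\ref{thm:approx}(2) there is a finite-memory strategy $\tau$ such that
$\LS<1$ has positive probability under $\sigma^*$ and $\tau$.

The two strategies induce a finite Markov chain, and one of its recurrent
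classes must contain a step with reward below~1.
Let $x$ be the state of $G_\W$ after this step, and let $\tau'$ be $\tau$
started from its memory after this step.
By recurrence, if $\sigma^*$ starts at a decision point in $x$ against $\tau'$,
then almost surely infinitely many rewards are below~1.

Now let $\V=\Bel(x,\tau')$.
Choose $g$ consistent with $\tau'$ such that $\{x\}\cdot g=Z_\V$, and a history
$\eta$ from $x$ to $z_\V$ whose view for player~2 is $g$.
With positive probability $\sigma^*$ tosses $|\eta|$ heads, the play follows
$\eta$, and $\sigma^*$ then picks $\V$.
Since $\tau'[g]$ is $\V$-safe from $Z_\V$, all later rewards are almost surely
equal to~1, by Lemma~\ref{lem:singleton}.
This is a contradiction.
\end{proof}

\subsection{Lower bound}

\noindent{\bf The tableau game.}
An instance consists of a number $n\ge1$ in unary, an alphabet $\Gamma$ with two
special symbols $\square$ and $\bot$, a word $w\in\Gamma^*$ with $|w|\le n$, and
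a rule $f:\Gamma^3\times\{0,1\}^2\to\Gamma$.
Let $N=2^n$ and $L=2^N$.
Row~0 is $w\,\square^{L-|w|}$.
After each row, Eve chooses a bit and then Adam chooses a bit.
Each cell of the next row is obtained by applying $f$ to the cell above it, the
two neighbours of that cell (with $\square$ outside the row), and the two bits.
Eve wins if no row contains $\bot$.
The rows can encode the configurations of an alternating Turing machine with
doubly exponential space, with $\bot$ standing for rejection.
Hence deciding whether Eve wins is 3EXPTIME-hard~\cite{CKS}.

\para{Counters.}
A \emph{counter} of width $k$ is a sequence of $k$-bit words, written one bit at
a time with the least significant bit first.
Each word after the first should be its predecessor plus one modulo $2^k$.
In a \emph{clock} the first word should be the number~1, and in a \emph{pointer}
the first word is free.
A bit that differs from its prescribed value is an \emph{error}.
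A counter \emph{rings} at the end of each word equal to~0.
Without errors, a clock rings at the words $2^k,2\cdot2^k,\ldots$, and a pointer
rings at the words $i,i+2^k,\ldots$ for some $i\in\{1,\ldots,2^k\}$.
This $i$ is uniformly distributed if the first word is.

Suppose that a referee is told where the words end, and that the same position
$j$ is marked in every word.
Adding one flips bit $j$ iff all lower bits are~1.
So with a constant amount of memory the referee can detect all rings, all errors
in the first word of a clock, and all errors at the marked position, each as
soon as it occurs.

\para{Reduction.}
We construct a game whose state is the memory of such a referee, together with
two absorbing states: $\mathsf{win}$ with reward~1 and $\mathsf{lose}$ with
reward~0.
A play is divided into \emph{epochs}.
Player~2 has an action $\mathsf{restart}$, which clears the memory of the
referee and starts a new epoch in the next round.
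The first round of the game acts as a restart.
An epoch has three levels.
\begin{itemize}
\item \emph{(Counters of player~1).}
The referee groups the rounds into \emph{ticks} of $n$ rounds.
In every round player~1 writes one bit of a clock and one bit of a pointer, both
of width $n$.
The marked position is drawn uniformly and secretly at the start of the epoch.
A detected error leads to $\mathsf{lose}$, and this takes priority over the
checks below.
The rings of the clock group the ticks into \emph{blocks} of $N$ ticks.
The rings of the pointer mark the same tick in every block.

\item \emph{(Counters of player~2).}
In the last round of every tick player~2 writes one bit of a clock and one bit
of a pointer.
Their words are the blocks, so their width is $N$, and the marked position is
the tick marked by player~1.
A detected error leads to $\mathsf{win}$.
The rings of the clock group the blocks into \emph{rows} of $L$ blocks.
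The rings of the pointer mark the same block in every row.

\item \emph{(The tableau).}
In the last round of every block player~1 writes a cell, that is, a symbol of
$\Gamma$.
In the last round of every row it also writes Eve's bit, and Adam's bit is then
drawn uniformly.
The referee stores the marked cell, its two neighbours and the two bits, and
checks the marked cell of the next row against $f$.
It raises an \emph{alarm} if this check fails, if row~0 deviates from
$w\,\square^*$, or if $\bot$ is written.
\end{itemize}
The first alarm of an epoch has reward~0.
All other rounds outside $\mathsf{lose}$ have reward~1.
Player~1 is told the starts of the epochs, Adam's bits and the rewards.
Player~2 is told nothing.
If undetected errors make the marks or the lengths irregular, the checks may
behave in any fixed way.
The game has observable rewards and can be built in polynomial time.

\begin{lemma}\label{lem:eve}
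If Eve wins the tableau game, then player~1 wins $\LA_{=1}$ almost surely.
\end{lemma}
\begin{proof}
Player~1 writes its counters without errors, and draws the first word of its
pointer uniformly and independently in each epoch.
It writes the true tableau and follows a winning strategy of Eve.
If Adam's bits do not arrive at the expected times, it writes arbitrary cells
and bits of Eve for the rest of the epoch.
The state $\mathsf{lose}$ is never reached.

As player~2 is told nothing, by Property~2 we may fix its sequence of actions.
This sequence determines the epochs and the errors of player~2.
An epoch without such an error has no alarm.
So if only finitely many epochs contain an error, only finitely many rewards
are~0.
Otherwise, in each epoch with an error that starts before $\mathsf{win}$ is
reached, the first error is detected with conditional probability at least
$1/N$.
Then $\mathsf{win}$ is reached almost surely.
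\end{proof}

\begin{lemma}\label{lem:adam}
If Eve does not win the tableau game, then player~1 does not win $\LA_{=1}$
almost surely.
\end{lemma}
\begin{proof}
The tableau game is a finite safety game of perfect information.
So there are a number $t$ and a strategy of Adam that forces $\bot$ to appear by
row $t$.
Let player~2 write its counters without errors, draw the first word of its
pointer uniformly and independently in each epoch, and restart after
$(t+1)\,LNn$ rounds of each epoch.
Fix a strategy of player~1.

Suppose that with positive probability player~1 makes a counter error.
No absorbing state is reached before its first error, and until then its view is
independent of the position drawn by the referee in the current epoch.
Hence the first error is detected with conditional probability at least $1/n$,
and $\mathsf{lose}$ is reached with positive probability.

Suppose instead that player~1 almost surely makes no counter error.
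Then no absorbing state is reached.
Consider one epoch, conditionally on the history before it.
Call a cell \emph{faulty} if it is $\bot$, or is wrong in row~0, or disagrees
with $f$ applied to the written row above it.
With probability at least $2^{-t}$ the random bits follow Adam's strategy, and
then some cell is faulty.
No alarm precedes the first faulty cell.
So everything player~1 sees and writes up to the choice of that cell is
independent of the pointer of player~2, and the cell is marked with probability
$1/L$.
Thus each epoch has an alarm with conditional probability at least $2^{-t}/L$.
The epochs have a fixed length, so the strong law for bounded martingale
differences gives $\LA<1$ almost surely.
\end{proof}

\begin{theorem}[Qualitative constraint]\label{thm:qual}
For games with observable rewards, deciding whether player~1 has an almost-sure
winning strategy for $\LA_{=1}$ is 3EXPTIME-complete.
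Hardness holds even if player~2 receives no information.
Whenever such a strategy exists, there is one with finite memory.
\end{theorem}
\begin{proof}
We test~\eqref{eq:qual} by enumerating all pairs $(\W,\V)$.
The game $G_\W$ has at most $|S|\cdot2^{|S|}$ states, so the number of pairs is
at most triply exponential.
For each pair the POMDP $K$ has at most doubly exponentially many states, so
$\Q_*$ can be computed in triply exponential time.
Lemma~\ref{lem:singleton} then decides whether $u(\V)=1$.
Hardness follows from Lemmas~\ref{lem:eve} and~\ref{lem:adam}, and the last
claim is Lemma~\ref{lem:finmem}.
\end{proof}

\section{Conclusion}

Under the almost-sure semantics, every finite stochastic game with signals and
limit-average payoff is determined, and the controller needs only finite memory
to exceed any threshold below the value.
If the controller observes its rewards, the adversary also has near-optimal
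finite-memory strategies, the value can be computed to any precision, and the
qualitative constraint is 3EXPTIME-complete.
Our proof that the approximation algorithm terminates uses compactness and
martingale convergence, and gives no rate.
The complexity of approximating the almost-sure value of games with observable
rewards is left open.

\end{document}
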